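# An asymptotically optimal estimation procedure for the Linnik distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate all the parameters of the generalized Linnik distribution in any dimension, including its location, by posterior medians. We derive the joint limit law of the estimators at every parameter value and show that no procedure has a better rate. For $\alpha<2$ they also attain the exact local minimax constant. For the L$(\alpha,\gamma)$ family, their asymptotic covariance matrix is strictly smaller than that of the log-moment estimators, even when only the latter are given the location. The location is estimated at a rate that depends on the unknown shape, and the accompanying interval estimates have the correct limiting coverage.

## 1 Introduction

The Linnik L$(\alpha,\gamma)$ distribution has characteristic function $(1+|\gamma\lambda|^\alpha)^{-1}$. Its sharp peak and heavy tails have made it a model for financial returns [12, 4]. We treat it as a member of the family on $\mathbb R^d$ (see [1, 15]) with characteristic function

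$$\psi_\theta(\lambda)=e^{i\lambda^T\mu}\bigl(1+(\lambda^T\Sigma\lambda)^{\alpha/2}\bigr)^{-\delta}.\tag{1.1}$$

The parameter $\theta=(\alpha,\delta,\Sigma,\mu)$ ranges over the set $\Theta$ where $0<\alpha\le2$, $\delta>0$, $\Sigma$ is positive definite and $\mu\in\mathbb R^d$. The L$(\alpha,\gamma)$ law has $d=\delta=1$, $\mu=0$ and $\Sigma=\gamma^2$. The value $\alpha=2$ gives the symmetric Laplace and variance-gamma laws.

Estimators of $(\alpha,\gamma)$ were obtained from the empirical characteristic function in [11], and from fractional moments in [12]. Cahoy [3] used the sample mean $\hat m$ and variance $\hat\sigma^2$ of $\log|X_i|$ to define

$$\hat\alpha_C=\frac{\pi}{\sqrt{3(\hat\sigma^2-\pi^2/12)}},\qquad \hat\gamma_C=\exp(\hat m+C_E),\tag{1.2}$$

where $C_E$ is Euler's constant. His main result is that these are asymptotically normal at rate $n^{-1/2}$, with variances

$$\frac{\alpha^2(13\alpha^4+20\alpha^2+64)}{80}\qquad\text{and}\qquad\frac{\pi^2\gamma^2(\alpha^2+4)}{12\alpha^2}.\tag{1.3}$$

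He proposed likelihood methods and the multivariate case as further problems. Cahoy and Woyczyński [4] extended the estimators to unknown $\delta$, leaving Bayesian procedures and a joint three-parameter limit law open. Neither paper establishes optimality, and both need $\mu$ to be known. Maximum likelihood cannot remove this restriction, because the likelihood is infinite at $\mu=X_1$ whenever $\alpha\delta\le d$.

Location estimation at a singularity of a *known* density on the line goes back to Prakasa Rao [20] and Ibragimov and Has'minskii [10]. The one-dimensional rates and limit processes below with $\alpha\delta\ne1$ come from that theory, as does the method of studying Bayes estimators through the likelihood ratio process. Ghosal and Samanta [9] treated regular and nonregular parameters jointly for discontinuous densities. Leave-one-out likelihoods for unbounded densities appear in [19, 16]. The recent papers [5, 22] study instance-optimal rates for location on the line. For stable laws, the divergence of the Fisher information as $\alpha\to2$ was found by DuMouchel [7].

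Our goal is a single procedure that is optimal for the whole family (1.1), with every parameter unknown, including the order of the singularity. Section 2 derives the properties of the density from its fractional moments. Section 3 defines the estimators and states the main result, Theorem 1. Section 4 computes Hellinger distances, and Section 5 obtains the limit laws. Section 6 proves optimality and the strict improvement on (1.3). Section 7 closes with some remarks.

## 2 Stable representation and the density of $L$

Let $L$ have the law (1.1) with $\Sigma=\mathrm{Id}$ and $\mu=0$, and put

$$s=\alpha\delta,\qquad \sigma_d=2\pi^{d/2}/\Gamma(d/2).$$

The letters $c,C$ denote positive constants that may change from line to line. The following representation (see [6, 17]) is verified by conditioning on $G$.

**Result 1.** *$L\stackrel d=G^{1/\alpha}S$, where $G$ is gamma distributed with shape $\delta$ and scale 1, and $S$ is independent of $G$ with characteristic function $\exp(-|\lambda|^\alpha)$.*

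The vector $S$ is $\sqrt{2A}$ times an independent standard normal vector, where $A>0$ and $\mathbf EA^{z/2}=\Gamma(1-z/\alpha)/\Gamma(1-z/2)$. Hence $L$ has a density $f(|x|)$, with $f=f_{\alpha,\delta}$ positive and decreasing. For $-\min(s,d)<\operatorname{Re}z<\alpha$,

$$M(z):=\frac{\mathbf E|L|^z}{\sigma_d}=\frac{2^{z-1}\Gamma(\frac{d+z}2)\Gamma(1-\frac z\alpha)\Gamma(\delta+\frac z\alpha)}{\pi^{d/2}\,\Gamma(1-\frac z2)\,\Gamma(\delta)}.\tag{2.1}$$

Expansions of $f$ for fixed parameters are given in [15]. We also need uniformity and parameter derivatives, so we include a proof. Put

$$a=\frac{s\,2^{\alpha-1}\Gamma(\frac{d+\alpha}2)}{\pi^{d/2}\Gamma(1-\frac\alpha2)},\qquad b=\frac{2^{1-s}\Gamma(1+\frac{d-s}2)}{\pi^{d/2}\Gamma(\frac s2)}\quad(s<d+2).$$

**Proposition 1.** *The function $f$ is smooth in $(\alpha,\delta,r)$ for $r>0$, and has the following properties.*

*(a) Let $r\to0$. If $s<d+2$, then $f'(r)\sim-br^{s-d-1}$ and $f''(r)=O(r^{s-d-2})$. Otherwise $f'$ stays bounded. Hence $f(r)\sim br^{s-d}/(d-s)$ if $s<d$, $f(r)\sim b\log(1/r)$ if $s=d$, and $f(0)<\infty$ if $s>d$.*

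*(b) Let $r\to\infty$. If $\alpha<2$, then $f(r)\sim ar^{-d-\alpha}$ and $f^{(k)}(r)=O(r^{-d-\alpha-k})$. If $\alpha=2$, then $f(r)=e^{-r}r^{O(1)}$ locally uniformly in $\delta$, and $f'/f$ and $f''/f$ stay bounded.*

*(c) Fix $(\alpha_0,\delta_0)$ and a small $\kappa>0$. Put $s_*=\min(\alpha_0\delta_0,d)$ and $Df=f+r|f'|+|\partial_\alpha f|+|\partial_\delta f|$. Uniformly in a neighborhood of $(\alpha_0,\delta_0)$,*

$$Df\le Cr^{s_*-d-\kappa},\quad f\ge cr^{s_*-d+\kappa}\qquad(r\le1),$$
$$Df\le Cr^{-d-\alpha_0+\kappa},\quad f\ge cr^{-d-\alpha_0-\kappa}\qquad(r\ge1,\ \alpha_0<2).$$

*(d) As $\varepsilon=2-\alpha\downarrow0$, uniformly in $r\ge1$ and locally uniformly in $\delta$,*

$$f_{\alpha,\delta}(r)-f_{2,\delta}(r)=ar^{-d-2+\varepsilon}+O(\varepsilon r^{-d-3}),\qquad a\sim2d\delta\varepsilon/\sigma_d.$$

**Proof.** By Stirling's formula, $M$ and its parameter derivatives decay exponentially in vertical strips, locally uniformly in $(\alpha,\delta)$. In the inversion formula

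$$f(r)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}M(z)r^{-z-d}\,dz$$

we may therefore differentiate under the integral and move the line of integration.

The first pole of $(z+d)M(z)$ on the left is at $-\min(s,d+2)$. If $s<d+2$, it is simple with residue $b$. This gives (a).

For $\alpha<2$, the first pole on the right is the simple pole $z=\alpha$, which contributes $ar^{-d-\alpha}$. For $\alpha=2$, Result 1 shows that $f(r)$ is a multiple of $r^{\delta-d/2}K_{\delta-d/2}(r)$, and the usual Bessel asymptotics apply. This gives (b).

The upper bounds in (c) come from the lines $\operatorname{Re}z=-s_*+\kappa$ and $\operatorname{Re}z=\alpha_0-\kappa$. The lower bounds come from the residue expansions, which are locally uniform on $\{s<d\}$ and $\{\alpha<2\}$, respectively. When $\alpha_0\delta_0\ge d$ and $r\le 1$, use $f(r)\ge f(1)$ instead.

For (d), move the line to $\operatorname{Re}z=3$. The integral over this line has $\alpha$-derivative $O(r^{-d-3})$ for $7/4\le\alpha\le2$. At $\alpha=2$ it equals $f_{2,\delta}(r)$, since no pole is crossed. ∎

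## 3 Posterior median (PM) estimation

Let $X_1,\dots,X_n$ be independent with law $P_\theta$ given by (1.1) and density $p_\theta$. Fix any continuous positive probability density $\varpi$ on $\Theta$. The posterior $\Pi_n$ has density proportional to $\varpi(\theta)\prod_ip_\theta(X_i)$, and is almost surely well defined by Fubini's theorem. The PM estimator $\hat\theta$ is the vector of its marginal medians.

Fix the true value $\theta_0$. From now on, $s$, $b$ and $f$ refer to $\theta_0$. Define $\omega$ by Table 1, and choose $r_n\to0$ with $n\omega(r_n)\to1$.

**Table 1.** *The function $\omega$ and the rate for the location.*

| Case | Range | $\omega(t)$ | Order of $r_n$ |
|---|---|---|---|
| A | $s<\min(d,2)$ | $t^s$ | $n^{-1/s}$ |
| B | $d=1,\ s=1$ | $\pi t/\log(1/t)$ | $(\log n)/n$ |
| B | $d=1,\ 1<s<3/2$ | $t^{2s-1}/(\Gamma(2s)\lvert\cos\pi s\rvert f(0))$ | $n^{-1/(2s-1)}$ |
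| C | $d=1,\ s=3/2$ | $t^2\log(1/t)/(\pi f(0))$ | $(n\log n)^{-1/2}$ |
| C | $d=2,\ s=2$ | $\frac12t^2\log\log(1/t)$ | $(n\log\log n)^{-1/2}$ |
| C | $d\ge3,\ s=2$ | $\frac{d-2}dt^2\log(1/t)$ | $(n\log n)^{-1/2}$ |
| D | all larger $s$ | $\frac{\sigma_d}d\,t^2\int_0^\infty r^{d-1}f'^2/f\,dr$ | $n^{-1/2}$ |

The function $\omega$ varies regularly at zero. Its index is $\rho=s$ in case A, $\rho=2s-1$ in case B, and $\rho=2$ otherwise.

We next define a random field $\Lambda$ on $\mathbb R^d$. In case A, let $\{Y_i\}$ be a Poisson process with intensity $\nu(y)=b|y|^{s-d}/(d-s)$, and put

$$\Lambda(v)=\lim_{K\to\infty}\prod_{|Y_i|\le K}\left(\frac{|Y_i-v|}{|Y_i|}\right)^{s-d}.\tag{3.1}$$

In the other cases put $\Lambda(v)=\exp(W(v)-|v|^\rho/2)$. Here $W$ is a continuous centered Gaussian field with $W(0)=0$ and $\operatorname{Var}(W(v)-W(v'))=|v-v'|^\rho$.

Let $\eta=(\alpha,\delta,\Sigma)$ if $\alpha_0<2$, and $\eta=(\delta,\Sigma)$ if $\alpha_0=2$. Let $\mathbf I$ be the Fisher information for $\eta$ at $\theta_0$ *when the location is known*. For $w=(u,v,\tau)$, define $\theta_n(w)$ by

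$$\eta=\eta_0+\frac u{\sqrt n},\qquad\mu=\mu_0+r_nv,\qquad\alpha=2-\tau\varepsilon_n,\qquad\text{where }\ \varepsilon_n=\frac{\log^2n}{d\delta_0n}.$$

The third equation and the coordinate $\tau\ge0$ are present only if $\alpha_0=2$. With $\Delta\sim N(0,\mathbf I)$ independent of $\Lambda$, put

$$Z(w)=\exp\bigl(u^T\Delta-\tfrac12u^T\mathbf Iu\bigr)\,\Lambda(\Sigma_0^{-1/2}v)\,e^{-\tau}.$$

We shall see that $\mathbf I$ is nonsingular, that (3.1) exists, and that $0<\int Z<\infty$ almost surely. The marginal medians of $Z/\int Z$ then form the vector

$$\zeta=(\mathbf I^{-1}\Delta,\ \zeta_\mu,\ \log2),$$

where $\zeta_\mu$ is a function of $\Lambda$. In cases C and D, $W$ is linear and $\zeta_\mu\sim N(0,\Sigma_0)$.

Finally, let $Q_K$ be the set of $w$ with $\tau=0$ and all other coordinates in $[-K,K]$. For an estimator $T_n$ of the $j$th coordinate of $(\eta,\mu)$, let $\tilde T_n$ be the corresponding estimator of $w_j$. Its local risk is

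$$R_{n,K}(T_n)=\sup_{w\in Q_K}\mathbf E_{\theta_n(w)}\min\bigl(|\tilde T_n-w_j|,\,2K\bigr).$$

**Theorem 1.** *Let $d\ge1$ and $\theta_0\in\Theta$.*

*(i) (Limit law.) Under $\theta_0$,*

$$\bigl(\sqrt n(\hat\eta-\eta),\ r_n^{-1}(\hat\mu-\mu)\bigr)\stackrel d\longrightarrow(\mathbf I^{-1}\Delta,\ \zeta_\mu).$$

*The two limits are independent, and the first is $N(0,\mathbf I^{-1})$. The same holds under $\theta_n(w_n)$ for bounded $w_n$ with $\tau_n=0$, where $(\eta,\mu)$ denotes the true value.*

*(ii) (Intervals.) For each coordinate of $(\eta,\mu)$, the interval between the posterior quantiles of orders $t_1<t_2$ has limiting coverage probability $t_2-t_1$.*

*(iii) (Optimality.) For each coordinate $j$ of $(\eta,\mu)$ and all estimators $T_n$,*

$$\liminf_{K\to\infty}\liminf_{n\to\infty}R_{n,K}(T_n)\ \ge\ \lim_{K\to\infty}\lim_{n\to\infty}R_{n,K}(\hat\theta_j)=\mathbf E|\zeta_j|<\infty.$$

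*(iv) (Endpoint.) Let $\alpha_0=2$. Then $(2-\hat\alpha)/\varepsilon_n\to\log2$ in probability under $\theta_0$, and $\hat\alpha-\alpha=O_P(\varepsilon_n)$ under $\theta_n(w_n)$ for every bounded $w_n$. For $\tau>0$, no estimator of $\alpha$ has error $o_P(\varepsilon_n)$ under both $\theta_0$ and $\theta_n(0,0,\tau)$.*

*If any of $\alpha,\delta,\mu$ are known, the same statements hold with the corresponding coordinates deleted.*

**Corollary 1.** *Let $d=\delta=1$ and $\hat\gamma=\hat\Sigma^{1/2}$, with $\mu$ known or unknown. Let $\mathbf V$ be the asymptotic covariance matrix of (1.2), computed from data centered at the true $\mu$.*

*If $\alpha<2$, then $\sqrt n(\hat\alpha-\alpha,\hat\gamma-\gamma)\stackrel d\to N(0,\mathbf I^{-1})$, with $\mathbf I$ taken in the coordinates $(\alpha,\gamma)$, and $\mathbf V-\mathbf I^{-1}$ is positive definite.*

*If $\alpha=2$, the error of $\hat\alpha$ has order $(\log^2n)/n$ instead of $n^{-1/2}$, and $\hat\gamma$ has asymptotic variance $\gamma^2$ instead of $\pi^2\gamma^2/6$.*

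We give the proofs for the full model; deleting coordinates changes nothing in them. An affine change of the data transforms $w$ linearly and replaces $\varpi$ by another continuous positive density. In Propositions 2–6 we may therefore assume $\Sigma_0=\mathrm{Id}$ and $\mu_0=0$.

## 4 Hellinger distances

Norms and inner products are those of $L^2(\mathbb R^d)$. Put

$$H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|,\qquad q=\sqrt{p_{\theta_0}},\qquad g_h=q(\cdot-h)-q.$$

We also write $q(r)=\sqrt{f(r)}$. Note that $\|g_h-g_{h'}\|=\|g_{h-h'}\|$.

**Proposition 2.** *Let $t=|h|\to0$. In case A, $\|g_h\|^2\sim C\omega(t)$. In the other cases $4\|g_h\|^2\sim\omega(t)$, and for every $\kappa>0$,*

$$\int g_h^2\,1\{|g_h|>\kappa q\}\,dx=o(\|g_h\|^2).\tag{4.1}$$

**Proof.** *Case A.* Proposition 1 gives $q(r)\le Cr^{(s-d)/2}$ and $|q'(r)|\le Cr^{(s-d)/2-1}$ for all $r>0$. Since $0<s<2$, dominated convergence shows that for each $v$,

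$$t^{(d-s)/2}g_{tv}(t\,\cdot)\longrightarrow\sqrt{\nu(\cdot-v)}-\sqrt\nu\quad\text{in }L^2.\tag{4.2}$$

*Case B.* Here $f$ varies slowly at zero. For $y>0$ put $q_t(y)=t^{1-s}\sqrt{f(t)}\,q(ty)$. Then $q_t'(y)\to-by^{s-2}/2$, and for each $\kappa>0$,

$$|q_t'(y)|\le Cy^{s-2}(1+y^\kappa).$$

For $ty\le1$ this follows from monotonicity and Potter's bound for $f(t)/f(ty)$. For $ty\ge1$ it follows from $|q'(ty)|\le C(ty)^{s-2}$ and $\sqrt{f(t)}\le Ct^{-\kappa}\le Cy^\kappa$. Taking $\kappa<3/2-s$, dominated convergence gives

$$4\|g_h\|^2\sim\frac{C_st^{2s-1}}{f(t)},\qquad C_s=b^2\int_{\mathbb R}\Bigl(\int_{|y|}^{|y-1|}r^{s-2}dr\Bigr)^2dy.$$

It also gives (4.1), since $g_h(ty)/q(ty)\to0$ for almost every $y$.

The same argument applied to $f$ gives $\int(f(|x-t|)-f(|x|))^2dx\sim C_st^{2s-1}$. Plancherel's identity therefore yields

$$C_s=\frac2\pi\int_0^\infty(1-\cos\lambda)\lambda^{-2s}d\lambda=\frac1{\Gamma(2s)|\cos\pi s|}.$$

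*Case C.* Now $|q'(r)|\le Cr^{-d/2}$ and $|q''(r)|\le Cr^{-d/2-1}$ for all $r>0$. The first bound and scaling give $\int_{|x|\le Kt}(q(|x|)-q(t))^2dx=O(t^2)$ for each $K$. Hence $\int_{|x|\le Kt}g_h^2=O(t^2)$. On $|x|>2t$, Taylor's formula gives $|g_h+h^T\nabla q|\le Ct^2|x|^{-d/2-1}$. Thus

$$\|g_h+h^T\nabla q\,1\{|x|>2t\}\|=O(t).$$

By Proposition 1(a),

$$4\|h^T\nabla q\,1\{|x|>2t\}\|^2=\frac{\sigma_dt^2}d\int_{2t}^\infty r^{d-1}\frac{f'^2}f\,dr\sim\omega(t).$$

Here we used $b=(2\pi)^{-1/2}$ for $d=1$, and $b=1/\sigma_d$ for $d\ge2$. Since $t^2=o(\omega(t))$, the stated equivalence follows.

*Case D.* By Proposition 1, $\nabla q\in L^2$ and $q$ is absolutely continuous on almost every line. So $q$ is in the Sobolev space $W^{1,2}$, and $\|g_h+h^T\nabla q\|=o(t)$.

In both C and D we now have $\int_{|x|\le Kt}g_h^2=o(\|g_h\|^2)$ for each $K$. Since $|f'|/f\le C(1+1/r)$, there is a $K$ with $\{|g_h|>\kappa q\}\subset\{|x|\le Kt\}$ for small $t$. This proves (4.1). ∎

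When $\alpha_0=2$, one more function is needed. For small $\varepsilon=2-\alpha>0$ put

$$x_\varepsilon=\log\frac1\varepsilon+\sqrt{\log\frac1\varepsilon},\qquad e_\varepsilon(x)=\Bigl(\frac{2d\delta_0\varepsilon}{\sigma_d}\Bigr)^{1/2}|x|^{-d/2-1}1\{|x|>x_\varepsilon\},$$

and let $e_0=0$. The cutoff $x_\varepsilon$ is decreasing and slowly varying. With Proposition 1(b), this gives

$$\|e_\varepsilon\|^2=\frac{d\delta_0\varepsilon}{x_\varepsilon^2},\qquad P_{\theta_0}(|X|>x_\varepsilon)=o(\|e_\varepsilon\|^2),\qquad\|e_{y\varepsilon}-\sqrt y\,e_\varepsilon\|=o(\|e_\varepsilon\|),\tag{4.3}$$

the last uniformly for bounded $y\ge0$. In particular, $n\|e_{\varepsilon_n}\|^2\to1$. When $\alpha_0<2$, all terms involving $e_\varepsilon$ or $\tau$ are omitted below.

**Proposition 3.** *There is a vector $\xi$ of even $L^2$ functions, with $\mathbf I=4\int\xi\xi^T$ nonsingular, such that as $\theta\to\theta_0$,*

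$$\sqrt{p_\theta}=q+(\eta-\eta_0)^T\xi+g_\mu+e_\varepsilon+o(|\eta-\eta_0|+\|e_\varepsilon\|)\quad\text{in }L^2.\tag{4.4}$$

*The inner product of any two of $(\eta-\eta_0)^T\xi$, $g_\mu$, $e_\varepsilon$ is of smaller order than the product of their norms.*

**Proof.** *The parameter $\eta$.* Let $\mu=0$. If $\alpha_0<2$, Proposition 1(c) provides an integrable majorant for $|\partial_\eta p|^2/p$ near $\eta_0$. The information is thus finite and continuous, so $\eta\mapsto\sqrt p$ is differentiable in $L^2$ [21, Lemma 7.6].

If $\alpha=2$ is held fixed, then $X$ given $G$ is $N(0,2G\Sigma)$. The laws of $(G,X)$ form a regular exponential family, which is differentiable in quadratic mean. This property passes to the laws of any statistic [14], and so to those of $X$.

In both cases call the derivative $\xi$. It is even because each density is even. If a linear combination of its entries vanishes, so does the same combination of the derivatives of $\log\psi_\theta$. With coefficients $c_1,c_2$ and a symmetric matrix $B$, this says

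$$\frac{\delta_0|\lambda|^{\alpha_0}}{1+|\lambda|^{\alpha_0}}\Bigl(c_1\log|\lambda|+\frac{\alpha_0\lambda^TB\lambda}{2|\lambda|^2}\Bigr)+c_2\log(1+|\lambda|^{\alpha_0})=0.$$

The behavior at zero forces $c_1=0$. The behavior at infinity then forces $c_2=0$, and so $B=0$. Hence $\mathbf I$ is nonsingular.

Translation is an isometry of $L^2$, and $\xi(\cdot-\mu)\to\xi$. This proves (4.4) when $\alpha_0<2$ or $\varepsilon=0$.

*The endpoint.* Let $\alpha_0=2$, and let $p^\circ$ be $p_\theta$ with $\alpha$ replaced by 2. It remains to show

$$\|\sqrt{p_\theta}-\sqrt{p^\circ}-e_\varepsilon\|^2=o(\varepsilon/x_\varepsilon^2).\tag{4.5}$$

First take $\Sigma=\mathrm{Id}$ and $\mu=0$, and fix a small $\kappa>0$. We split the integral into four parts, using

$$(\sqrt{p_\theta}-\sqrt{p^\circ})^2\le\min\bigl\{(p_\theta-p^\circ)^2/p^\circ,\ |p_\theta-p^\circ|\bigr\}.$$

- On $|x|\le1$, Proposition 1(c) gives $O(\varepsilon^2)$.
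- On $1\le|x|\le(1-\kappa)x_\varepsilon$, we have $|p_\theta-p^\circ|\le C\varepsilon$ and $p^\circ\ge ce^{-(1+\kappa)|x|}$. This gives $O(\varepsilon^{1+\kappa^2/2})$.
- On $(1-\kappa)x_\varepsilon\le|x|\le(1+\kappa)x_\varepsilon$, Proposition 1(d) gives at most $C\kappa\varepsilon/x_\varepsilon^2$, with $C$ independent of $\kappa$.
- On $|x|\ge(1+\kappa)x_\varepsilon$, the integrand is at most $2|p_\theta-p^\circ-e_\varepsilon^2|+4p^\circ$. The first term integrates to $o(\varepsilon/x_\varepsilon^2)$ by Proposition 1(d), since $x_\varepsilon^\varepsilon\to1$. The second integrates to $O(\varepsilon^{1+\kappa/2})$.

Letting $\kappa\to0$ proves (4.5) in this case.

For general $(\Sigma,\mu)$, apply the isometry $g\mapsto(\det\Sigma)^{-1/4}g(\Sigma^{-1/2}(\cdot-\mu))$. The function $e_\varepsilon/\|e_\varepsilon\|$ is the normalized dilation by $x_\varepsilon$ of one fixed function. After undoing the dilation, the isometry has parameters $(\Sigma,\mu/x_\varepsilon)$, and so tends strongly to the identity. It therefore moves $e_\varepsilon$ by $o(\|e_\varepsilon\|)$, and (4.5) follows.

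*Orthogonality.* Use the unitary Fourier transform. As $\xi$ and $q$ are even,

$$|\langle\xi,g_h\rangle|=\Bigl|\int\hat\xi\hat q\,(\cos\lambda^Th-1)\,d\lambda\Bigr|\le CR^2|h|^2+\|\hat\xi\,1\{|\lambda|>R\}\|\,\|g_h\|$$

for every $R$. Since $\|g_h\|\ge c|h|$ for small $h$, the left side is $o(\|g_h\|)$. Next, $\langle\xi,e_\varepsilon\rangle=o(\|e_\varepsilon\|)$ because $x_\varepsilon\to\infty$. Finally,

$$|\langle g_h,e_\varepsilon\rangle|\le|h|\,\|\nabla q\,1\{|x|>x_\varepsilon-1\}\|\,\|e_\varepsilon\|=o(\|g_h\|\|e_\varepsilon\|).\qquad∎$$

**Proposition 4.** *Let $\beta=\min(s,1)/3$. There is a compact neighborhood $U$ of $\theta_0$ in $\Theta$ such that the following hold.*

*(a) $\sqrt nH(\theta_n(w),\theta_n(w'))\le C|w-w'|^\beta+o(1)$, uniformly on each bounded set.*

*(b) For large $n$, $\sqrt nH(\theta_n(w),\theta_0)\ge c|w|^\beta$ whenever $|w|\ge1$ and $\theta_n(w)\in U$.*

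*(c) For every $t>0$, the set $\{\theta\in U:H(\theta,\theta_0)\le2t\}$ is a union of at most $N$ sets of $H$-diameter at most $t/3$, with $N$ independent of $t$.*

*(d) Some weak neighborhood of $P_{\theta_0}$ contains no $P_\theta$ with $\theta\notin U$.*

**Proof.** By Proposition 3, for small $U$,

$$H^2(\theta,\theta_0)\asymp|\eta-\eta_0|^2+\|g_\mu\|^2+\|e_\varepsilon\|^2\qquad(\theta\in U).$$

The three terms vary regularly with indices $2$, $\rho$ and $1$, all larger than $2\beta$. Potter's bounds give (b). Part (a) follows from (4.3), (4.4) and the locally uniform convergence $n\omega(r_n|v|)\to|v|^\rho$.

For (c), shrink $U$ until the remainder in (4.4) has norm at most $H(\theta,\theta_0)/100$. Each of the three main terms has norm at most $Ct$. It suffices to divide the range of each into boundedly many sets of diameter $t/20$. The first term lies in a fixed finite-dimensional space. The other two lie in fixed compact subsets of $L^2$, which settles the matter for $t$ bounded away from zero.

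For small $t$, the values of $\mu$ lie in a ball of radius $h_t\to0$ with $\omega(h_t)\le Ct^2$. Divide this ball into pieces of diameter $\kappa h_t$. Within each piece,

$$\|g_\mu-g_{\mu'}\|^2\le C(\kappa^\rho+o(1))t^2,$$

so a fixed small $\kappa$ suffices. The last relation in (4.3) handles $e_\varepsilon$ in the same way.

For (d), suppose $P_{\theta_k}\to P_{\theta_0}$ weakly, and fix a unit vector $x$. The functions $\chi_k(y)=-\log|\psi_{\theta_k}(e^yx)|$ are convex and converge pointwise to a differentiable function. Hence their derivatives converge. Now

$$\frac1{\chi_k'(y)}=\frac{1+(x^T\Sigma_kx)^{-\alpha_k/2}e^{-\alpha_ky}}{\alpha_k\delta_k}.$$

The ratio of the successive differences at $y=0,1,2$ gives $\alpha_k\to\alpha_0$. The values at $y=0,1$ then give $\delta_k\to\delta_0$ and $x^T\Sigma_kx\to1$. Thus $\Sigma_k\to\mathrm{Id}$ and the centered laws converge, which forces $\mu_k\to0$. ∎

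## 5 Asymptotic distribution of the PM estimators

Let $Z_n(w)=\prod_ip_{\theta_n(w)}(X_i)/p_{\theta_0}(X_i)$. Probabilities refer to $\theta_0$ unless stated otherwise.

**Proposition 5.** *For each $w$, $Z(w)$ is almost surely defined and positive, and $\mathbf EZ(w)=e^{-\tau}$. The finite-dimensional distributions of $Z_n$ converge to those of $Z$.*

**Proof.** *Factorization.* Let $\ell=2\xi/q$ be the score, and put $\Delta_n=n^{-1/2}\sum\ell(X_i)$. Let $\ell_n$ be $\ell\,1\{|\ell|\le n^{1/4}\}$ minus its mean. Define

$$A_n=\frac{u^T\ell_n}{2\sqrt n}-\frac{u^T\mathbf Iu}{8n},\qquad B_n=\frac{g_{r_nv}}q,\qquad1+V_n=\frac{\sqrt{p_{\theta_n(w)}}}q,$$

$$1+V_n'=(1+A_n)(1+B_n)\Bigl(1-\frac\tau{2n}\Bigr)+\frac{\sqrt\tau\,e_{\varepsilon_n}}q.$$

Since $\sup|A_n|\to0$, (4.3) and (4.4) give $n\mathbf E(V_n-V_n')^2\to0$. By Proposition 3,

$$n\mathbf EV_n=-\tfrac n2H^2(\theta_n(w),\theta_0)=-\tfrac18u^T\mathbf Iu-\tfrac n2\|g_{r_nv}\|^2-\tfrac\tau2+o(1).$$

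The same expansion holds for $n\mathbf EV_n'$. Indeed, $\mathbf EB_n=-\|g_{r_nv}\|^2/2$, orthogonality gives $n\mathbf EA_nB_n\to0$, and (4.3) with the Cauchy–Schwarz inequality gives $n\langle e_{\varepsilon_n},q\rangle\to0$.

As $\mathbf E(1+V_n)^2=1$ and $\mathbf EV_n^2=O(1/n)$, both $\mathbf E(1+V_n)(1+V_n')$ and $\mathbf E(1+V_n')^2$ equal $1+o(1/n)$. Expanding the square and using independence,

$$\mathbf E\Bigl(\prod_i(1+V_n(X_i))-\prod_i(1+V_n'(X_i))\Bigr)^2\to0.$$

By (4.3), with probability tending to one, $e_{\varepsilon_n}$ vanishes at all the observations. A Taylor expansion of $\log(1+A_n)$ now gives

$$Z_n(w)=\exp\bigl(u^T\Delta_n-\tfrac12u^T\mathbf Iu\bigr)\Lambda_n(v)e^{-\tau}+o_P(1),\qquad\Lambda_n(v):=Z_n(0,v,0).$$

It remains to find the joint limit of $\Delta_n$ and $\Lambda_n$.

*Cases B, C and D.* Put $W_n(v)=2\sum_i(B_n(X_i)-\mathbf EB_n)$. By Proposition 2 and polarization, its covariance converges to that of $W$. Its covariance with $\Delta_n$ tends to zero by Proposition 3. Relation (4.1) is Lindeberg's condition, so $(\Delta_n,W_n)$ converges to $(\Delta,W)$ in finite-dimensional distributions.

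The same condition gives $\max_i|B_n(X_i)|\to0$ and $\sum B_n(X_i)^2\to|v|^\rho/4$ in probability. Hence

$$\log\Lambda_n(v)=2\sum_i\log(1+B_n(X_i))=W_n(v)-|v|^\rho/2+o_P(1).$$

*Case A.* The function $J(v)=\int_{|y|\le1}\nu(y-v)\,dy$ is even, and it is smooth near zero because the singularity stays inside the ball. Hence

$$c_K(v):=\int_{|y|\le K}(\nu(y-v)-\nu(y))\,dy=K^s(J(v/K)-J(0))=O(K^{s-2})\to0.$$

Let $\Lambda^K(v)$ be $e^{-c_K(v)}$ times the product in (3.1). This is a positive martingale in $K$ with mean one. For $K<K'$,

$$\mathbf E\bigl(\sqrt{\Lambda^K(v)}-\sqrt{\Lambda^{K'}(v)}\bigr)^2=2-2\exp\Bigl(-\frac12\int_{K<|y|\le K'}\bigl(\sqrt{\nu(y-v)}-\sqrt{\nu(y)}\bigr)^2dy\Bigr).$$

The integrand is integrable by (4.2). So $\Lambda^K(v)\to\Lambda(v)$ almost surely and in mean, and $\mathbf E\Lambda(v)=1$. By the zero–one law, $\Lambda(v)>0$ almost surely. The upper limit over integers $K$ gives a jointly measurable version.

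Modify $p_{\theta_0}(\cdot-r_nv)$ outside the ball $|x|\le Kr_n$, replacing it there by $k_np_{\theta_0}$. The normalizing constant is $k_n=1-(c_K(v)+o(1))/n$. Let $\Lambda_n^K(v)$ be the likelihood ratio of the modified density. Squared Hellinger distance is subadditive over products, so (4.2) gives

$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbf E\bigl(\sqrt{\Lambda_n(v)}-\sqrt{\Lambda_n^K(v)}\bigr)^2=0.$$

It thus suffices to show $(\Delta_n,\Lambda_n^K)\to(\Delta,\Lambda^K)$ for fixed $K$.

Up to a term converging in probability to a constant, a linear combination of values of $\log\Lambda_n^K$ equals $\sum_i\phi_n(X_i/r_n)$. Here $\phi_n$ is supported in $|y|\le K$, and converges almost everywhere to the same combination $\phi$ of the functions $\log(\nu(y-v)/\nu(y))$ on that ball. Dominated convergence gives

$$n\mathbf E(e^{i\phi_n(X/r_n)}-1)\to\int(e^{i\phi}-1)\nu\,dy.$$

Moreover, for each vector $z$, the Cauchy–Schwarz inequality gives

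$$n\mathbf E\bigl|(e^{iz^T\ell/\sqrt n}-1)(e^{i\phi_n(X/r_n)}-1)\bigr|\le C\bigl(\mathbf E|\ell|^21\{|X|\le Kr_n\}\bigr)^{1/2}\to0.$$

The joint characteristic function therefore converges to the product of the Gaussian and Poisson ones. ∎

To control the posterior outside bounded sets of $w$, we follow the testing method of [8]. It rests on the following theorem of Le Cam and Birgé [13, Ch. 16; 2].

**Result 2.** *If $H(\theta,\theta')\ge t$, there is a test based on $n$ observations between the Hellinger balls of radius $t/3$ about $P_\theta$ and $P_{\theta'}$ whose two error probabilities are at most $\exp(-nt^2/18)$, uniformly over the balls.*

**Proposition 6.** *For every bounded sequence $w_n$ there are $c,C>0$ such that for all $R>0$,*

$$\limsup_{n\to\infty}\mathbf E_{\theta_n(w_n)}\Pi_n(|w|>R)\le C\exp(-cR^{2\beta}).\tag{5.1}$$

*Moreover, $\int Z<\infty$ almost surely and $\mathbf E|\zeta|<\infty$. Under $\theta_0$, the posterior density of $w$ converges in distribution in $L^1$ to $Z/\int Z$, jointly with any finite set of values of $Z_n$.*

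**Proof.** We may assume $R$ is large. Write $\mathbf E^*$ for expectation under $\theta_n(w_n)$, and put $Z_n^*=Z_n/Z_n(w_n)$. By Proposition 4(b), the part of $U$ with $|w|>R$ is covered by the shells

$$\{\theta\in U:2^j\le\sqrt nH(\theta,\theta_0)<2^{j+1}\},\qquad2^{j+1}>cR^\beta.$$

For these $j$ and large $n$, Proposition 4(a) gives $\sqrt nH(\theta_n(w_n),\theta_0)\le2^j/3$. By Proposition 4(c) and Result 2, each shell is handled by $N$ tests with errors at most $\exp(-4^j/18)$.

By Proposition 4(d), the means of finitely many bounded continuous functions separate $\theta_0$ from $\Theta\setminus U$ by a fixed amount. Hoeffding's inequality then gives a test of $\theta_n(w_n)$ against $\Theta\setminus U$ with errors at most $Ce^{-cn}$.

Let $\varphi_n$ be the maximum of all these tests. Then $\mathbf E^*\varphi_n\le C\exp(-cR^{2\beta})+o(1)$, and Fubini's theorem gives

$$\mathbf E^*(1-\varphi_n)\int_{|w|>R}Z_n^*(w)\varpi(\theta_n(w))\,dw\le C\int_{|w|>R}e^{-c|w|^{2\beta}}dw+n^Ce^{-cn}.$$

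The factor $n^C$ bounds the Jacobian of $\theta\mapsto w$.

For $|w-w_n|\le y\le1$, Proposition 4(a) gives

$$\mathbf E^*|Z_n^*(w)-1|\le2\sqrt nH(\theta_n(w),\theta_n(w_n))\le Cy^\beta+o(1).$$

Let $m=\dim w$. By Markov's inequality, $\int Z_n^*(w)\varpi(\theta_n(w))\,dw\ge cy^m$ except on an event of probability at most $Cy^\beta+o(1)$. The left side of (5.1) is therefore at most

$$Cy^\beta+Cy^{-m}\exp(-cR^{2\beta}).$$

Taking $y=\exp(-cR^{2\beta}/2m)$ proves (5.1).

Under $\theta_0$ we have in the same way $\mathbf E|Z_n(w)-Z_n(w')|\le C|w-w'|^\beta+o(1)$ on bounded sets. By Fatou's lemma, this bound also holds for $Z$. Thus $Z_n$ and $Z$ are approximated in mean $L^1$ norm by their step functions on a fine fixed grid. Proposition 5 then gives

$$Z_n\stackrel d\longrightarrow Z\quad\text{in }L^1\text{ of each bounded set},\tag{5.2}$$

jointly with finitely many values. The same argument applies on the slice $\tau=0$. Note also that $\varpi(\theta_n(w))\to\varpi(\theta_0)>0$ locally uniformly.

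For $R'>R$ we have $\Pi_n(|w|>R\mid|w|\le R')\le\Pi_n(|w|>R)$. Hence (5.1) and (5.2) imply

$$\mathbf E\,\frac{\int_{R<|w|\le R'}Z}{\int_{|w|\le R'}Z}\le C\exp(-cR^{2\beta}).$$

As $R'\to\infty$, the ratio tends to one on $\{\int Z=\infty\}$. Since $R$ is arbitrary, this event is null. The limiting inequality also gives $P(|\zeta_j|>R)\le2C\exp(-cR^{2\beta})$. Finally, (5.1) allows the truncation in (5.2) to be removed after normalization. ∎

**Proof of Theorem 1(i) and (ii).** Since $Z>0$ almost everywhere, its marginal medians are unique. The median map is therefore continuous at $Z/\int Z$, and Proposition 6 gives (i) under $\theta_0$. It also gives the first assertion of (iv).

For $w$ with $\tau=0$, and any nonnegative functional $\Phi$ of the values and integrals of a field, we claim that

$$\mathbf E\Bigl[Z(w)\,\Phi\Bigl(\frac{Z(w+\cdot)}{Z(w)}\Bigr)\Bigr]=\mathbf E\,\Phi(Z).\tag{5.3}$$

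For measurable fields it suffices to check finite-dimensional distributions, and by independence we may treat the factors separately. For the factor in $u$, this is the usual shift of a normal mean. For $\Lambda_n$ the identity is exact, by translation invariance. It passes to $\Lambda$ because $\Lambda(v)>0$ and because $\mathbf E\Lambda_n(v)=\mathbf E\Lambda(v)=1$ implies uniform integrability.

Now let $w_n\to w$ with $\tau_n=0$. By Proposition 4(a), $Z_n(w_n)-Z_n(w)\to0$ in mean. By Proposition 6 and Le Cam's third lemma, the posterior density under $\theta_n(w_n)$ converges to $Z/\int Z$ under the law weighted by $Z(w)$. By (5.3), its vector of medians has the law of $\zeta+w$. Passing to subsequences completes (i).

For (ii), integrate out $\tau$. Write $F_Y$ for the $j$th marginal distribution function of $Y/\int Y$. Since $\Pi_n(w_j\le0)\stackrel d\to F_Z(0)$, we must show that $F_Z(0)$ is uniform. This is the analogue of Pitman's property of location models [18]. For bounded $\phi\ge0$, apply (5.3) to $\Phi(Y)=Y(-w)\phi(F_Y(-w_j))/\int Y$. We get

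$$\mathbf E\Bigl[\frac{Z(w)}{\int Z}\phi(F_Z(0))\Bigr]=\mathbf E\Bigl[\frac{Z(-w)}{\int Z}\phi(F_Z(-w_j))\Bigr].$$

Integration over $w$ gives $\mathbf E\phi(F_Z(0))=\int_0^1\phi$. ∎

## 6 Comparing PM estimators with other procedures

We first compare the PM estimators with arbitrary competitors, and then with (1.2).

**Proof of Theorem 1(iii).** Part (i), applied along sequences in $Q_K$, gives

$$R_{n,K}(\hat\theta_j)\to\mathbf E\min(|\zeta_j|,2K).$$

This increases to $\mathbf E|\zeta_j|$, which is finite by Proposition 6.

For the lower bound we work on the slice $\tau=0$. Projecting $\tilde T_n$ on $[-K,K]$ does not increase the loss, and makes the truncation at $2K$ inactive. Bounding the supremum from below by the average,

$$R_{n,K}(T_n)\ge\frac1{|Q_K|}\,\mathbf E\min_{|x|\le K}\int_{Q_K}|x-w_j|Z_n(w)\,dw.$$

The minimum is a nonnegative continuous functional of $Z_n\in L^1(Q_K)$. Let $\zeta_j^Q$ be the $j$th marginal median of $Z$ restricted to $Q$. By (5.2), Fatou's lemma and (5.3),

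$$\liminf_nR_{n,K}(T_n)\ge\frac1{|Q_K|}\int_{Q_K}\mathbf E\bigl[Z(w)|\zeta_j^{Q_K}-w_j|\bigr]dw=\frac1{|Q_K|}\int_{Q_K}\mathbf E|\zeta_j^{Q_K-w}|\,dw.$$

Substitute $w=Kw'$. For $w'$ interior to $Q_1$, the sets $Q_K-Kw'$ increase to the whole space. The corresponding medians thus converge almost surely to $\zeta_j$, and Fatou's lemma completes the proof. ∎

**Proof of Theorem 1(iv).** The limit $\log2$ was obtained in Section 5, and the bound $O_P(\varepsilon_n)$ follows from (5.1).

By Proposition 5, $Z_n(0,0,\tau)\to e^{-\tau}$ in probability. Hence events whose probabilities tend to one under $\theta_0$ have probabilities at least $e^{-\tau}-o(1)$ under $\theta_n(0,0,\tau)$. If $T_n-2=o_P(\varepsilon_n)$ under $\theta_0$, this applies to $\{|T_n-2|<\tau\varepsilon_n/2\}$. On that event, the error under $\theta_n(0,0,\tau)$ exceeds $\tau\varepsilon_n/2$. ∎

**Proof of Corollary 1.** The limit laws follow from Theorem 1 and the delta method. At $\alpha=2$, the Laplace information for $\gamma$ is $\gamma^{-2}$, while (1.3) gives the variance $\pi^2\gamma^2/6$.

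Let $\alpha<2$. By scaling we may take $\gamma=1$. Fix a nonzero $k\in\mathbb R^2$. The first two log-moments are a local diffeomorphism of $(\alpha,\gamma)$, and (1.2) is its inverse applied to the sample moments. So $k^T(\hat\alpha_C,\hat\gamma_C)^T$ has influence function

$$\phi(x)=a_0+a_1\log|x|+a_2\log^2|x|,\qquad(a_1,a_2)\ne(0,0).$$

Let $\ell$ be the score for $(\alpha,\gamma)$. Differentiating the log-moments under the integral, as Proposition 1(c) allows, gives $\mathbf E\phi\ell=k$. Therefore

$$k^T(\mathbf V-\mathbf I^{-1})k=\mathbf E(\phi-k^T\mathbf I^{-1}\ell)^2.$$

Suppose this vanishes, so that $\phi=c_1\ell_\alpha+c_2\ell_\gamma$. Multiply by $|x|^zf(|x|)$, integrate, and continue analytically in $z$. This yields

$$a_0M+a_1M'+a_2M''=c_1\partial_\alpha M+c_2zM,\qquad M(z)=\frac{\Gamma(1+z)\sin(\pi z/2)}{\alpha\sin(\pi z/\alpha)},$$

where the second formula is (2.1) for $d=\delta=1$.

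Only $M''$ has a triple pole at $z=\alpha$, so $a_2=0$. Dividing by $M$,

$$a_0+a_1\frac{M'}M=c_1\Bigl(\frac{\pi z}{\alpha^2}\cot\frac{\pi z}\alpha-\frac1\alpha\Bigr)+c_2z.$$

The residues at $z=\alpha$ give $c_1=-a_1$. The residues at $z=-\alpha$ give $c_1=a_1$ if $\alpha\ne1$, and $c_1=2a_1$ if $\alpha=1$. In either case $a_1=0$, a contradiction. ∎

## 7 Concluding remarks

The PM procedure attains the optimal rate for every parameter of (1.1), in every dimension and at every parameter value. Except for $\alpha$ at the endpoint 2, it also attains the optimal constant and yields intervals with the correct limiting coverage. Not knowing the location costs nothing asymptotically in estimating shape and scale, and the converse holds as well. The user does not need to know which row of Table 1 applies.

The price is numerical integration of the posterior, whereas (1.2) is explicit. Our results are asymptotic and local at each fixed parameter, and we have not studied finite-sample performance. Approximations that are uniform across the boundaries in Table 1, and an extension to skewed geometric stable laws, remain to be found.
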